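# Short Proofs for Interaction and Function Approximation in Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the statistical guarantees for Imitation Learning (IL) of Rajaraman, Han, Yang, Liu, Jiao and Ramchandran [1]. Their main technical theorem places the risk of confidence set linear classification on the sphere between $d^{3/2}/(N\sqrt{\log d})$ and $d^{3/2}\log(d)/N$, up to constants and for sufficiently large $N$. We give an elementary proof of about one page that the risk is $\Theta(\min\{1,d^{3/2}/N\})$ for all $N\ge1$ and $d\ge2$. The proof projects a Gaussian vector onto the set of consistent classifiers and counts the tight constraints in two ways: by leaving out a sample, and by integrating by parts. We also shorten the proof of their separation between the active and no-interaction settings under $\mu$-recoverability. A lookup table attains the upper bound, and one coupling gives both lower bounds.

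## 1 Introduction

In Imitation Learning, a learner tries to match an expert's performance without observing rewards. The difficulty lies at the states that the demonstrations miss. [1] study two remedies: querying the expert at such states, and inferring the expert's action there from linear features. This paper simplifies the analysis of both.

**Notation:** An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$ and initial distribution $\rho$. Transitions and rewards may depend on time, and rewards lie in $[0,1]$. The expert $\pi^*$ is deterministic. The expected total reward of $\pi$ is $J(\pi)$, and its *suboptimality* is $J(\pi^*)-J(\pi)$. We write $Q_t^{\pi^*}(s,a)$ for the expected reward from playing $a$ at state $s$ and time $t$, and following $\pi^*$ afterwards. Norms are Euclidean, and $\lesssim,\gtrsim$ hide universal constants.

**Definition 1** (Interaction models). *A no-interaction learner receives $N$ independent expert trajectories. An active learner runs $N$ episodes itself and may ask for the expert's action at each state it visits.*

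**Definition 2** ($\mu$-recoverability). *An instance is $\mu$-recoverable if $Q_t^{\pi^*}(s,\pi_t^*(s))-Q_t^{\pi^*}(s,a)\le\mu$ for all $s,a,t$.*

The first result of [1] separates the two models.

**Informal Theorem 1** (Formal version: Theorems 1, 2 and 3). *Under $\mu$-recoverability, an active learner can achieve expected suboptimality $\mu|\mathcal S|H/N$, and this order is optimal for $N\ge|\mathcal S|H$. No-interaction learners incur $\gtrsim\min\{H,|\mathcal S|H^2/N\}$, even when $\mu=1$.*

With linear features and known transitions, [1] reduce IL to *confidence set linear classification*. Here the learner must return a set of inputs whose labels it knows with certainty, and it pays the probability of the complement. Determining this risk for uniform inputs, [1, Theorem 7], takes the hardest proof in that paper. It is our main target.

**Informal Theorem 2** (Formal version: Theorem 5). *For binary labels and $N$ uniform samples on $\mathbb S^{d-1}$, the optimal risk of confidence set linear classification is of order $\min\{1,d^{3/2}/N\}$.*

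This removes both logarithms and the requirement that $N$ be large. Beyond elementary convexity, the proof uses only Gaussian integration by parts.

### 1.1 Related Work

The proof of [1, Theorem 7] passes to a Poisson process and flattens the hemisphere near its equator. It then uses a covering argument for the upper bound. Its lower bound uses singular value estimates for random matrices and spherical isoperimetry.

A second route comes from stochastic geometry. Random cones in a half-sphere were studied in [2]. By [3, Theorems 2.4 and 2.7] and duality, $N$ times the risk converges to the expected number of facets of the Poisson zero cell in dimension $d-1$. Kabluchko computed this number exactly [4], and showed by a saddle point analysis that it is asymptotic to $\sqrt{2\pi/3}\,d^{3/2}$ [5]. Thus the order without logarithms is known when $N\to\infty$ first. That route also gives the leading constant, which ours does not. Ours needs neither the limit theorem nor the exact formula.

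In learning theory, the complement of the best confidence set is called the region of disagreement. An upper bound of our order can be assembled from the $O(\sqrt d)$ disagreement coefficient of the sphere [6] and the $O(d/N)$ error bound for all consistent halfspaces [7]. We use neither result.

Both of our counting devices are classical. Lemma 1 is an instance of the leave-one-out identity, or sampling lemma [8, 9]. Lemma 2 is the degrees-of-freedom calculation of Stein [10] and Meyer and Woodroofe [11]. Projections and Stein's identity are also used to study Gaussian widths in [12]. The contribution here is to combine the two counts, which we have not seen done for this problem.

In the tabular setting, our learner is DAgger [13] with a lookup table. The hard instances are those of [14, 1], with one reward changed. Only their analysis is simplified.

## 2 IL with $\mu$-recoverability

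**Theorem 1.** *There is an active learner $\widehat\pi$ with*
$$\mathbb E\Big[\frac1H\sum_{t=1}^H\Pr\nolimits_{\widehat\pi}\big(a_t\ne\pi_t^*(s_t)\big)\Big]\le\frac{|\mathcal S|}{N}.$$
*Under $\mu$-recoverability, its expected suboptimality is at most $\mu|\mathcal S|H/N$.*

The proof in [1] runs mirror descent at each state and time, and loses a factor $\log|\mathcal A|$. It is enough to remember the expert's answers, since each pair $(s,t)$ then causes at most one mistake.

**Theorem 2.** *Let $|\mathcal S|\ge3$, $|\mathcal A|\ge2$ and $0<\mu\le H$. Every active learner has expected suboptimality $\gtrsim\min\{\mu,\mu|\mathcal S|H/N\}$ on some $\mu$-recoverable instance.*

**Theorem 3.** *Let $|\mathcal S|\ge3$ and $|\mathcal A|\ge\max\{H,2\}$. Every no-interaction learner has expected suboptimality $\gtrsim\min\{H,|\mathcal S|H^2/N\}$ on some instance that is $\mu$-recoverable for all $\mu\ge1$.*

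The conditions in Theorem 2 are implicit in the construction used by [1]. To prove both bounds, we draw all random states in advance. The first test state missed by training is then fixed independently of the learner and the expert.

## 3 Linear experts with parameter sharing

The parameter-sharing bound [1, Theorem 5] is a direct application of the compression theorem of [15]. For completeness, we include a self-contained version for finite action sets of any size. It combines compression by a minimum-norm vector, as in [15], with the block argument of [16], which saves a factor $\log N$. We claim no new idea for this result.

**Theorem 4.** *Let $\mathcal A$ be finite, and let features $\phi_t(s,a)\in\mathbb R^d$ be known. Suppose that for some $\theta^*$ and all $s,t$, the action $\pi_t^*(s)$ is the unique maximizer of $\langle\theta^*,\phi_t(s,\cdot)\rangle$. Then some no-interaction learner satisfies, with probability at least $1-\delta$,*
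$$J(\pi^*)-J(\widehat\pi)\le\frac{4H\,(d\log4+\log(1/\delta))}{N}.$$

## 4 Confidence set linear classification on the sphere

Let $x_1,\dots,x_N$ be independent samples from the uniform distribution $\rho_X$ on $\mathbb S^{d-1}$. They are labelled by the sign of $\langle\theta^*,x_i\rangle$ for an unknown unit vector $\theta^*$. Put
$$\Psi_x=\operatorname{sign}(\langle\theta^*,x\rangle)\,x,\qquad \mathcal K=\operatorname{cone}(\Psi_{x_1},\dots,\Psi_{x_N}),\qquad \mathcal C=\mathcal K\cup-\mathcal K.$$

Up to null sets, $\mathcal C$ is the largest valid confidence set. Indeed, if $\Psi_x\in\mathcal K$, the data force the label of $x$. Otherwise some $\theta$ is nonnegative on $\mathcal K$ and negative on $\Psi_x$. For small $\epsilon>0$, the classifier $\theta+\epsilon\theta^*$ then fits the data and disagrees with $\theta^*$ at $x$. The optimal risk is therefore $\mathbb E[\rho_X(\mathcal C^c)]$.

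**Theorem 5** (Main theorem). *For all $d\ge2$ and $N\ge1$, with $m=d-1$,*
$$\frac35\cdot\frac{m^{3/2}}{N+5m^{3/2}}\ \le\ \mathbb E[\rho_X(\mathcal C^c)]\ \le\ \frac{8d^{3/2}}{N+1}.$$

For $N\ge d^{3/2}$, both sides have order $d^{3/2}/N$. This implies [1, Theorem 7].

The idea is as follows. Normalized consistent classifiers form a polyhedron in $\mathbb R^m$, with $\theta^*$ at the origin. Let $Z$ be the component of a Gaussian test point orthogonal to $\theta^*$. To find a consistent classifier that mislabels this point, project $\sigma Z$ onto the polyhedron. Call the result $v$, and let $k$ be the number of constraints tight at $v$.

Leaving out a sample shows that $\mathbb E k$ is about $N\,\mathbb E\|v\|/\pi$. Since $k\le m$, the norm of $v$ is at most of order $m/N$, whatever $\sigma$ is. This gives the upper bound. Integration by parts shows that $\mathbb E\langle Z,v\rangle\ge\sigma(m-\mathbb Ek)$. Since $\|v\|\le\sigma\|Z\|$, we can take $\sigma$ of order $\sqrt m/N$ while keeping $\mathbb Ek\le m/2$. This gives the lower bound. The full proof is in Appendix A.4.

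## 5 Conclusion

Both sides of the $d^{3/2}/N$ rate follow from counting the tight constraints of one projection. The value of interaction follows from a mistake count and a coupling. The proof of Theorem 5 relies on rotation invariance, and does not address the conjecture of [1] about general input distributions.

## Appendix A

### A.1 Proof of Theorem 1

Keep a table with one action for each pair $(s,t)$, initialized arbitrarily. In episode $i$, follow the current table $\pi^i$ and query every visited pair. Then overwrite those entries with the expert's answers. Each entry causes at most one mistake, so the $N$ episodes contain at most $|\mathcal S|H$ mistakes in total.

Return $\widehat\pi=\pi^I$, with $I$ uniform on $\{1,\dots,N\}$. Given $\pi^i$, episode $i$ is a rollout of $\pi^i$. Hence a rollout of $\widehat\pi$ has at most $|\mathcal S|H/N$ mistakes in expectation, which is the first claim.

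For the second, telescoping the expert's value function along a rollout of any $\pi$ gives
$$J(\pi^*)-J(\pi)=\mathbb E_\pi\sum_{t=1}^H\Big[Q_t^{\pi^*}(s_t,\pi_t^*(s_t))-Q_t^{\pi^*}(s_t,a_t)\Big].$$
Each summand is at most $\mu$ at a mistake, and zero otherwise. $\square$

### A.2 Proof of Theorems 2 and 3

**Instances.** Let $\rho$ give mass $1/(N+1)$ to each of $q=\min\{|\mathcal S|-2,N\}$ states, and the remaining mass to one further state. Let $b$ be a state of mass zero. Draw all the actions $\pi_t^*(s)$ independently and uniformly. The expert's action pays $r$ and draws the next state from $\rho$. Any other action pays nothing and leads to $b$.

- For Theorem 2, take $r=\mu/H$, and override these rules at $b$ by making it absorbing with no reward. All $Q$-values lie in $[0,\mu]$, so the instance is $\mu$-recoverable.
- For Theorem 3, take $r=1$ and apply the rules at $b$ too. Then $Q_t^{\pi^*}(s,a)=\mathbb 1(a=\pi_t^*(s))+H-t$, so the instance is $1$-recoverable.

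In both cases, suboptimality is $r$ times the expected number of unrewarded steps.

**Coupling.** Index the training episodes by $i=1,\dots,N$, and a test rollout of $\widehat\pi$ by $i=0$. Draw independent states $u_t^i\sim\rho$ in advance. Use $u_t^i$ whenever episode $i$ needs a draw from $\rho$ at time $t$, so that its state at that time is either $u_t^i$ or $b$.

Let $\tau$ be the first $t$ with $u_t^0\notin\{u_t^1,\dots,u_t^N\}$, or $H+1$ if there is none. These events are independent across $t$, with common probability
$$p\ \ge\ \frac q{N+1}\Big(1-\frac1{N+1}\Big)^N\ \gtrsim\ \min\{1,|\mathcal S|/N\}.$$

Condition on all the $u_t^i$, and suppose $\tau\le H$. We claim that with probability at least $1/4$, the test rollout earns nothing from time $\tau$ on. Note that $\pi_\tau^*(u_\tau^0)$ affects neither the training episodes nor the earlier test steps. It is therefore still uniform when the learner acts at time $\tau$.

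- In Theorem 2, the learner is either already absorbed at $b$, or misses this action with probability at least $1/2$ and is then absorbed.
- In Theorem 3, the expert never visits $b$, so the actions $\pi_t^*(b)$ are also independent of the data. Whether the learner is at $u_\tau^0$ or at $b$, it must guess a uniform action. Each wrong guess leads to $b$ and to a new independent guess. All the remaining guesses are wrong with probability at least $(1-1/|\mathcal A|)^H\ge1/4$.

This proves the claim. Hence
$$\mathbb E[J(\pi^*)-J(\widehat\pi)]\ \ge\ \frac r4\,\mathbb E[H+1-\tau]\ =\ \frac r4\sum_{t=1}^H\big(1-(1-p)^t\big)\ \gtrsim\ rH\min\Big\{1,\frac{|\mathcal S|H}N\Big\},$$
where we used $1-(1-p)^t\ge\frac12\min\{1,pt\}$. Some choice of $\pi^*$ attains at least this average. Substituting the two values of $r$ proves both theorems. $\square$

### A.3 Proof of Theorem 4

Assume $N\ge2d$, since otherwise the bound exceeds $H$. For a collection $B$ of expert trajectories, let $\theta_B$ be the vector of least norm satisfying
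$$\langle\theta,\phi_t(s_t,a_t)-\phi_t(s_t,a)\rangle\ge1$$
for every step of every trajectory in $B$ and every $a\ne a_t$. A large multiple of $\theta^*$ is feasible. The learner acts greedily with respect to $\theta_D$, where $D$ is the whole dataset.

A feasible point has least norm exactly when it is a nonnegative combination of its tight constraint vectors. By Carathéodory's theorem for cones, $d$ of these vectors suffice. So there are at most $d$ trajectories such that $\theta_B=\theta_D$ whenever $B\subseteq D$ contains them.

Split $D$ in advance into $2d$ blocks, each of size at least $N/(4d)$. Then $\theta_D=\theta_B$ for some union $B$ of $d$ blocks, and this vector makes no mistake on the other blocks.

Call a vector *bad* if its greedy policy errs somewhere on a fresh expert trajectory with probability greater than $\epsilon$. For each fixed union $B$ of $d$ blocks, the probability that $\theta_B$ is bad and yet fits the other blocks is at most $e^{-\epsilon N/4}$. Thus $\theta_D$ is bad with probability at most $4^de^{-\epsilon N/4}$. Choose $\epsilon$ to make this equal to $\delta$. If $\theta_D$ is not bad, coupling the learner and the expert until their first disagreement bounds the suboptimality by $H\epsilon$. $\square$

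### A.4 Proof of Theorem 5

Rotate so that $\theta^*=e_1$. Positive rescaling of the points does not affect cone membership, so we may take the inputs to be standard Gaussian. The signed samples become $(\xi_i,Z_i)\in\mathbb R\times\mathbb R^m$, where $\xi_i\sim|\mathcal N(0,1)|$ and $Z_i\sim\mathcal N(0,I_m)$ are all independent. With an independent copy $(\xi,Z)$ as the test point, the risk is
$$R=\Pr\big((\xi,Z)\notin\mathcal K\big).$$

The classifier $(1,-v)$ is nonnegative on the first $n$ signed samples exactly when $v$ lies in
$$\mathcal V_n=\{v\in\mathbb R^m:\ \langle Z_i,v\rangle\le\xi_i\ \text{ for } i=1,\dots,n\}.$$
Let $\Pi_n(w)$ be the point of $\mathcal V_n$ nearest to $w$, and let $k_n(w)$ be the number of constraints tight at $\Pi_n(w)$. We use two standard properties of this projection.

**(P1)** $\langle\Pi_n(w)-\Pi_n(w'),w-w'\rangle\ge\|\Pi_n(w)-\Pi_n(w')\|^2$. Thus $\Pi_n$ is monotone and $1$-Lipschitz. Since $0\in\mathcal V_n$, we also have $\|\Pi_n(w)\|\le\|w\|$ and $\langle w,\Pi_n(w)\rangle\ge0$.

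**(P2)** Deleting constraints that are slack at $\Pi_n(w)$ does not change the projection of $w$, because a local minimum of a convex problem is global.

**Lemma 1** (Leaving out a sample). *For fixed $w$ and $n\ge1$,*
$$\frac n\pi\,\mathbb E\arctan\|\Pi_{n-1}(w)\|\ =\ \mathbb E\,k_n(w)\ \le\ m.$$

*Proof.* Almost surely, any $m+1$ samples are linearly independent, so they cannot all be orthogonal to a vector $(1,-v)$. Hence $k_n(w)\le m$.

Let $v=\Pi_{n-1}(w)$, which is independent of the $n$th sample. If $v$ satisfies the $n$th constraint strictly, then $\Pi_n(w)=v$ and that constraint is slack. If $v$ violates it, then it is tight at $\Pi_n(w)$, by (P2). Equality has probability zero.

Given $v$, a violation has probability $\Pr(\|v\|G>|G'|)$, for independent standard normals $G,G'$. This event is a planar wedge of angle $2\arctan\|v\|$, so its probability is $\arctan\|v\|/\pi$. By symmetry, all $n$ constraints are equally likely to be tight. $\square$

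**Lemma 2** (Integrating by parts). *For $\sigma>0$,*
$$\mathbb E\langle Z,\Pi_n(\sigma Z)\rangle\ \ge\ \sigma\big(m-\mathbb E\,k_n(\sigma Z)\big).$$

*Proof.* Fix the samples. The map $\Pi_n$ is Lipschitz, hence differentiable almost everywhere. Gaussian integration by parts in each coordinate gives
$$\mathbb E_Z\langle Z,\Pi_n(\sigma Z)\rangle=\sigma\,\mathbb E_Z\operatorname{tr}D\Pi_n(\sigma Z).$$

At a point $w$ of differentiability, let $F$ be the subspace orthogonal to the $Z_i$ of the tight constraints. Then $\dim F\ge m-k_n(w)$. The polyhedron defined by the tight constraints alone is invariant under translation by $F$. By (P2), its nearest point to $w+y$ is therefore $\Pi_n(w)+y$, for every $y\in F$. For small $y$, this point also satisfies the slack constraints, so it equals $\Pi_n(w+y)$.

Thus $D\Pi_n(w)$ is the identity on $F$. Monotonicity gives $\langle y,D\Pi_n(w)y\rangle\ge0$ for $y\in F^\perp$. Hence the trace is at least $m-k_n(w)$, and averaging finishes the proof. $\square$

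For both bounds, put
$$v_\sigma=\Pi_N(\sigma Z),\qquad A_\sigma=\langle Z,v_\sigma\rangle.$$
These are independent of $\xi$. The density $\sqrt{2/\pi}\,e^{-x^2/2}$ of $\xi$ on $x\ge0$ lies between $\sqrt{2/\pi}\,(1-x)$ and $1$.

**Lower bound.** If $\xi<A_\sigma$, then $(1,-v_\sigma)$ separates the test point from $\mathcal K$. By (P1), $0\le A_\sigma\le\sigma\|Z\|^2$. Therefore
$$R\ \ge\ \sqrt{2/\pi}\,\Big(\mathbb EA_\sigma-\tfrac12\mathbb EA_\sigma^2\Big),\qquad \mathbb EA_\sigma^2\le\sigma^2m(m+2)\le3\sigma^2m^2.$$
Apply Lemma 1 conditionally on $Z$. Since $\arctan\|\Pi_{N-1}(\sigma Z)\|\le\sigma\|Z\|$, it gives $\mathbb Ek_N(\sigma Z)\le N\sigma\sqrt m/\pi$. Lemma 2 and $3\pi/2<5$ now yield
$$R\ \ge\ \sqrt{2/\pi}\,\Big(\sigma m-\frac{\sigma^2\sqrt m}{\pi}\big(N+5m^{3/2}\big)\Big).$$
Taking $\sigma=\dfrac{\pi\sqrt m}{2(N+5m^{3/2})}$, we obtain
$$R\ \ge\ \sqrt{\frac\pi8}\cdot\frac{m^{3/2}}{N+5m^{3/2}},$$
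and $\sqrt{\pi/8}>3/5$.

**Upper bound.** Lemma 1 with $n=N+1$ gives $\mathbb E[\arctan\|v_\sigma\|\mid Z]\le\pi m/(N+1)$. Since $\min\{1,x\}\le\frac4\pi\arctan x$ for $x\ge0$,
$$\Pr(\xi<A_\sigma)\ \le\ \mathbb E\min\{1,\|Z\|\|v_\sigma\|\}\ \le\ \frac4\pi\,\mathbb E\Big[\sqrt{1+\|Z\|^2}\,\arctan\|v_\sigma\|\Big]\ \le\ \frac{4m\sqrt d}{N+1}.$$

Let $h(Z)=\sup_{v\in\mathcal V_N}\langle Z,v\rangle\in[0,\infty]$. The point $v_\sigma$ maximizes $\langle Z,v\rangle-\|v\|^2/(2\sigma)$ over $\mathcal V_N$. Hence
$$h(Z)\ \ge\ A_\sigma\ \ge\ \langle Z,v\rangle-\frac{\|v\|^2}{2\sigma}\qquad\text{for every }v\in\mathcal V_N,$$
and so $A_\sigma\to h(Z)$ as $\sigma\to\infty$. By Fatou's lemma,
$$\Pr\big(\xi<h(Z)\big)\le\frac{4m\sqrt d}{N+1}.$$

It remains to show that $R\le2\Pr(\xi<h(Z))$. We check this conditionally on the samples.

- If $\mathcal V_N$ contains a ray from the origin, then $h(Z)=\infty$ with probability at least $1/2$, and the inequality is immediate.
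- Otherwise, suppose $(\xi,Z)\notin\mathcal K$. Separation gives $(a,y)$ with $a\xi_i\ge\langle y,Z_i\rangle$ for all $i$, and $a\xi<\langle y,Z\rangle$. If $a\le0$, all positive multiples of $y$ lie in $\mathcal V_N$, which forces $y=0$. Then $a\xi_1\ge0>a\xi$, which is impossible because $\xi_1,\xi>0$. So $a>0$, and $y/a\in\mathcal V_N$ shows that $\xi<h(Z)$.

Therefore $R\le8m\sqrt d/(N+1)\le8d^{3/2}/(N+1)$. $\square$
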